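# One Differential Inclusion Path versus Many Rounds of Pruning: A Worst-Case Separation for DessiLBI

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse networks are usually obtained by training a dense model, pruning it and retraining, often in several rounds. DessiLBI instead follows a single path on which dense weights are coupled to a sparse copy. We show that this path can find structure that pruning cannot find efficiently. For $\log^2d\le k\le d^{1/100}$, we construct regression tasks with $d$ standard Gaussian inputs whose labels are close to a function of $k$ inputs. We run DessiLBI on the hidden layer of a two-layer ReLU network, with small frozen output weights and weight decay matched to the coupling. From any bounded initialization, it selects these $k$ inputs one at a time, with no false positive, in $O(d^{5/4})$ iterations. After rewinding and layerwise retraining, the selected subnetwork has small risk. In contrast, consider pipelines that use noisy gradients of the square loss and alternate sparse training with at most $k/40$ phases of rotation-equivariant dense training, each started from Gaussian weights or from any first layer of rank at most $d/2$. They need $2^{\Omega(k)}$ steps to improve appreciably on the zero predictor. The number of phases is optimal up to a constant factor.

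## 1. Introduction

Over-parameterized networks are easier to train, while small networks are cheaper to deploy. The usual compromise is to train a large model and then prune it (Han et al., 2015). The surviving weights may be rewound and retrained as a "winning ticket" (Frankle & Carbin, 2019), and dense and sparse training may alternate several times (Han et al., 2017; Peste et al., 2021).

Fu et al. (2020) proposed a different route. Their algorithm, DessiLBI, couples the dense weights $W$ to a sparse variable $\Gamma$ that evolves in an inverse scale space. They proved convergence to a critical point for smooth losses, and observed that the support of $\Gamma$ yields good subnetworks early in training. Their design premise is that the dense model and its sparse structure should be explored at the same time. A convergence theorem cannot test this premise, since plain gradient descent converges too. We therefore ask: *can a coupled path find sparse structure that dense training and pruning, applied in turn, cannot?*

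We prove that it can. A DessiLBI neuron has large weights on the selected inputs and small nonzero weights on all the others. We construct a task in which the next relevant input is visible only to a neuron of this shape. Pruning removes the small weights. Rotation-equivariant training keeps them, but cannot single out the input to enlarge. A pipeline can do both only by alternating, and it gains a bounded number of inputs per alternation on average.

**Contributions.** All results concern the constructed tasks of Section 3.

1. DessiLBI, applied to the hidden layer of a ReLU network under Assumption 1, is path consistent. This holds for all bounded initializations, all large thresholds and all small step sizes (Theorem 1).
2. Early stopping gives a subnetwork that can be retrained layerwise to small risk, although the dense model is still essentially the zero predictor (Corollary 1).
3. With noisy gradients, the pipelines of Definition 1 need $\Omega(k)$ dense phases or $2^{\Omega(k)}$ steps, whatever their pruning criterion (Theorem 2).
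4. The number of dense phases needed for efficient recovery is $\Theta(k)$, against one run of DessiLBI (Corollary 2).

## 2. Preliminaries and Related Work

**Split Linearized Bregman Iteration.** Inverse scale space flows originate in image restoration (Burger et al., 2006). Their paths are model selection consistent for convex losses under irrepresentable conditions (Osher et al., 2016; Huang & Yao, 2018), and variable splitting weakens these conditions (Huang et al., 2016). For neural networks, the guarantees of Fu et al. (2020; 2023), Bungert et al. (2022) and Lunk et al. (2026) concern convergence, rather than which weights are selected. Our analysis views selection as releasing a weight from an $\ell_2$ penalty. Axiotis & Sviridenko (2020) use such a release in sparse convex optimization.

**Pruning and regrowth.** Malach et al. (2020) study which functions a pruned random network can represent. Kumar et al. (2024) give an information-theoretic barrier to pruning at initialization, in terms of robust interpolation. Their result is the closest in purpose to ours, but it does not limit masks computed from a trained model. Our lower bound applies after dense training, and it allows gradient-based regrowth as in Evci et al. (2020). We know of no earlier superpolynomial separation between a regularization path method and dense training followed by pruning.

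**Lower bounds for gradient methods.** We build on several known ideas.

- Nearly orthogonal targets, including periodic ones, are hard to learn from noisy gradients (Blum et al., 1994; Shamir, 2018; Abbe & Sandon, 2020).
- Rotation equivariance limits gradient descent (Ng, 2004; Li et al., 2021; Abbe & Boix-Adserà, 2022). These bounds stop applying once a pruning step uses the coordinate axes.
- A hard function can become easy when simpler terms leak its structure (Daniely & Malach, 2020; Abbe et al., 2021).
- Objectives that reveal one direction at a time are standard in oracle complexity (Nemirovski, 1994; Carmon et al., 2020).

The new ingredient is a chain, realized by ReLU regression, that DessiLBI follows unaided and that withstands arbitrary low-rank restarts of equivariant training.

## 3. Methodology

Throughout, $x\sim N(0,I_d)$, $k$ is even with $\log^2d\le k\le d^{1/100}$, and $d$ is sufficiently large. Norms and inner products of functions are those of Gaussian $L^2$. We write $\hat p=p/\|p\|$, $\mathbf 1_S$ for the indicator vector of $S$, and
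$$\theta=d^{-1/4},\qquad M=d^{1/4},\qquad P=100k .$$

**Network and algorithm.** Let $\sigma(t)=\max(t,0)$, with $\sigma'(0)=1/2$. The network and its loss with weight decay $\beta$ are
$$f_W(x)=a\sum_{i=1}^m\sigma(\langle w_i,x\rangle),\qquad \mathcal L(W)=\tfrac12\mathbb E(y-f_W(x))^2+\tfrac\beta2\|W\|_F^2 .$$
The output weight $a>0$ is frozen during the search. DessiLBI with the Lasso penalty starts from $V_0=\Gamma_0=0$ and iterates
$$\begin{aligned}
W_{n+1}&=W_n-\kappa\alpha\big(\widetilde\nabla\mathcal L(W_n)+(W_n-\Gamma_n)/\nu\big),\\
V_{n+1}&=V_n+\alpha(W_n-\Gamma_n)/\nu,\\
\Gamma_{n+1}&=\kappa\,\mathrm{sgn}(V_{n+1})\,(|V_{n+1}|-\lambda)_+ .
\end{aligned}\tag{1}$$
Here $\widetilde\nabla\mathcal L$ is a gradient estimate, and the last line acts entrywise.

**A staircase on a dense background.** A task is specified by $3k$ distinct indices, arranged in triples $(j_r,j_r',j_r'')$ for $1\le r\le k$. Put $S_r=\{j_1,\dots,j_r\}$, $T=S_k$, and
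$$p_r=\theta\mathbf 1+\mathbf 1_{S_r},\qquad u_r=e_{j_r}-\tfrac12(e_{j_r'}+e_{j_r''}).$$
Note that $u_r\perp p_{r-1}$. Let $q$ be the least odd integer with $q\ge k^2M^2$, let $Q=k^6M^2$, and expand
$$\chi(t)=\frac{t^q}{\sqrt{1+Q(1-t^2)}}=\sum_{\ell\ge q,\ \ell\text{ odd}}\pi_\ell\,t^\ell .$$
The coefficients $\pi_\ell$ are nonnegative and sum to one. Let $H_\ell$ be the orthonormal Hermite polynomials, and let $c_\ell=\mathbb E[H_\ell(Z)\sigma'(Z)]$ for $Z\sim N(0,1)$. Define
$$\varphi=\sum_\ell\frac{\pi_\ell}{c_\ell}H_\ell,\qquad h_r(x)=\varphi(\langle\hat p_{r-1},x\rangle)\,\langle u_r,x\rangle .$$
The label is
$$y=f^*(x)=\sin\langle\mathbf 1_T,x\rangle+\frac1d\Big(2(1+\theta)\langle\mathbf 1,x\rangle+P\sum_{r=1}^kh_r(x)\Big).\tag{2}$$
By Lemma 1, $f^*$ is within $3/\sqrt d$ of the sparse function $g(x)=\sin\langle\mathbf 1_T,x\rangle$. The *risk* of a predictor $f$ is $\|f-f^*\|^2$. The zero predictor has risk $1/2+o(1)$.

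The construction works as follows. Once DessiLBI has selected $S_r$, the linear term brings a neuron to rest near $p_r$. There $h_{r+1}$ pushes it along $u_{r+1}$. The variable $V$ integrates this push, and the threshold extracts its largest coordinate, $j_{r+1}$. That weight is then released and rises to $1+\theta$. The denominator of $\chi$ keeps the neuron from being trapped on the way.

**Pruning pipelines.** The input distribution is known, so the gradient of the square loss of any model depends on the task only through a correlation with $f^*$. A *query* is a vector-valued function $\phi$, of any finite dimension, with $\mathbb E\|\phi(x)\|^2\le1$. Its answer is $\langle f^*,\phi\rangle+\tau Z$, where $Z$ is a fresh standard Gaussian vector. One noisy gradient step is one query, in which $\phi$ is the normalized gradient of the model output.

**Definition 1.** A *phase* is a randomized procedure making $N$ adaptive queries $\phi_1,\dots,\phi_N$.

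- It is *sparse* if each component of each query depends on at most $d-\sqrt d$ inputs. Different components may use different inputs.
- It is *dense with advice $E$*, where $E\subset\mathbb R^d$ is a subspace, if the following holds. Whenever an orthogonal map $O$ fixes $E$ pointwise and the phase is run on a target $f$ with $f\circ O=f$,
$$\mathbb E\|\langle h\circ O,\phi_n\rangle\|^2=\mathbb E\|\langle h,\phi_n\rangle\|^2\quad\text{for all }n\text{ and all }h\in L^2.\tag{3}$$

An *$R$-round pipeline* runs $R$ dense phases, with sparse phases before, between and after them. Each procedure, each advice space with $\dim E\le d/2$, and the final output may be chosen arbitrarily from everything seen so far.

**Remark 1.** Noisy gradient descent on any model $F(Wx,\vartheta)$ satisfies (3) if the rows of $W$ start in $E$ or are independent isotropic Gaussians. Indeed, $W\mapsto WO$ is an isometry that preserves the loss and the laws of the initialization and the noise. It therefore preserves the law of the trajectory. Weight decay, momentum started at zero, and any treatment of the later layers $\vartheta$ keep this symmetry.

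In a two-layer network where every neuron has at least $\sqrt d+1$ zero weights, the full gradient is a sparse query. This includes the derivatives with respect to pruned weights. The same holds at any depth once $\sqrt d+1$ inputs have been removed.

With such masks, $R=1$ covers one-shot pruning, iterative pruning with rewinding, distillation and dynamic sparse training, at any width. For width at most $d/2$, larger $R$ covers alternating dense and sparse training, with any modification of the weights between phases.

## 4. Path Consistency of DessiLBI

**Assumption 1.** Suppose that:

- (a) $am\le d^{-3}$, $\beta=a/d$ and $\beta\nu=\theta$;
- (b) $0<\kappa\alpha\le\nu/2$ and $\kappa\lambda\ge100d$;
- (c) every row of $W_0$ has norm at most $d$;
- (d) every row of $\widetilde\nabla\mathcal L(W_n)-\nabla\mathcal L(W_n)$ has norm at most $a/d^2$.

**Remark 2.** Condition (a) matches the weight decay and the coupling to the scale of the task. No hyperparameter depends on the hidden indices. Condition (c) holds with high probability for standard Gaussian initializations. Condition (d) allows adversarial errors. Over polynomially many iterations, it holds with high probability for fresh minibatches of polynomial size (Appendix A.1).

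**Theorem 1 (Path consistency).** Suppose that Assumption 1 holds. For every task (2) and every neuron $i$:

1. While $\alpha n\le\lambda/(10\beta)$, the support of the row $\Gamma_{n,i}$ runs through $\emptyset,S_1,\dots,S_k$, in this order.
2. Whenever $\lambda/(50\beta)\le\alpha n\le\lambda/(10\beta)$,
$$\operatorname{supp}\Gamma_{n,i}=T,\qquad\|\Gamma_{n,i}-\mathbf 1_T\|_\infty\le4k^{-4}.$$

Throughout this time, $\|f_{W_n}\|\le2d^{-2}$.

The stopping time can thus vary by a factor of five. With equality in (b), any $n$ between $4d^{5/4}$ and $20d^{5/4}$ works. The last bound shows that the structure is found while the dense model still predicts essentially nothing.

We retrain layerwise, in the manner of Damian et al. (2022).

**Corollary 1 (Winning ticket).** Fix $\varepsilon\in(0,1)$, let $d$ be large in terms of $\varepsilon$, and suppose that Assumption 1 holds with $m\ge40\sqrt k/\varepsilon$. Keep the weights selected in Theorem 1(2) and rewind them to $W_0$. Take one gradient step of size $1/\beta$ on them. Then add equally spaced biases and train the output weights by gradient descent without weight decay. After $O_\varepsilon(mk^2)$ steps, the risk is at most $\varepsilon$.

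At the smallest permitted width, the ticket has $O_\varepsilon(k^{3/2})$ parameters.

## 5. Lower Bound for Pruning and Regrowth

**Theorem 2 (Few rounds do not suffice).** Draw the $3k$ indices uniformly at random. Consider any $R$-round pipeline with
$$R\le k/40,\qquad N\le2^{k/8},\qquad\tau\ge2^{-k/8}.$$
Suppose that it outputs a predictor $\hat f$ and a set $\hat T$ of at most $\sqrt d$ inputs. With probability at least $1-d^{-1/3}$,
$$\|\hat f-f^*\|^2\ge0.49\qquad\text{and}\qquad|\hat T\cap T|\le k/2 .$$

The theorem limits neither computation nor memory. In particular, it covers the two limiting forms of DessiLBI described by Fu et al. (2020): gradient descent from a Gaussian initialization, and sparse mirror descent for as long as its neurons remain sparse in the sense of Remark 1.

**Corollary 2 (Separation).** Let $\tau=2^{-k/8}$, $m\le d/2$, and draw the task uniformly at random. With high probability, one run of DessiLBI recovers $T$ from $O(d^{5/4})$ queries. No pipeline with at most $k/40$ rounds does so with $2^{k/8}$ queries per phase. There is a $k$-round pipeline that does so with one query per round.

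## 6. Conclusion

On the tasks (2), one DessiLBI path does the work of $\Theta(k)$ rounds of pruning and regrowth, and $k$ can be a power of the dimension. Exploring a dense model and its sparse structure simultaneously can therefore give a superpolynomial advantage over exploring them in a few alternating phases.

The result is a worst-case separation, with unoptimized exponents, and makes no claim about typical data. The lower bound concerns noisy gradients rather than raw samples. It does not cover methods that act coordinatewise on a dense first layer at every step, such as Adam or $\ell_1$-penalized descent. Nor does it cover phases that mix masked and unmasked neurons, or arbitrary restarts of rank above $d/2$. These cases remain open, as does an analysis in which DessiLBI also trains the output layer.

# Appendix

Implicit constants are absolute unless indicated. We use $M\ge k^{25}$ freely, and write $\epsilon=k^{-4}$.

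## A. Proof of Theorem 1

We first compute the force on a neuron. We then show that selected weights converge and that the correct weight is always selected next.

### A.1. Gradient Formula

Let $\Phi_r(w)=P\,\mathbb E[h_r(x)\sigma(\langle w,x\rangle)]$ and $\Phi=\sum_r\Phi_r$. Since $h_r$ is even, the convention $\sigma'(0)=1/2$ corresponds to setting $\nabla\Phi(0)=0$.

**Lemma 1.** We have $P\sum_r\|h_r\|=o(\sqrt d)$, and hence $\|f^*-g\|\le3/\sqrt d$. For $w\ne0$,
$$\Phi_r(w)=P\,\langle u_r,w\rangle\,\chi(\langle\hat p_{r-1},\hat w\rangle),\qquad\|\nabla\Phi(w)\|\le400k^2 .$$

*Proof.* For odd $\ell$,
$$c_\ell^2=\frac1{2\pi\ell}\binom{\ell-1}{(\ell-1)/2}2^{1-\ell}\asymp\ell^{-3/2}.$$
Also $\sum_\ell\ell\pi_\ell=\chi'(1)=q+Q$. The triangle inequality and Jensen's inequality give
$$\|\varphi\|\le C\sum_\ell\pi_\ell\ell^{3/4}\le C(q+Q)^{3/4}.$$
Thus $P\sum_r\|h_r\|=O(k^{13/2}d^{3/8})=o(\sqrt d)$.

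Write $p=p_{r-1}$, $u=u_r$ and $t=\langle\hat p,\hat w\rangle$. Since $u\perp p$, Gaussian integration by parts along $u$ gives
$$\Phi_r(w)=P\langle u,w\rangle\,\mathbb E[\varphi(\langle\hat p,x\rangle)\sigma'(\langle w,x\rangle)].$$
The last expectation equals $\chi(t)$, because $\mathbb E[H_\ell(\langle\hat p,x\rangle)\sigma'(\langle w,x\rangle)]=c_\ell t^\ell$. Differentiating,
$$\nabla\Phi_r(w)=P\big[\chi(t)u+\langle u,\hat w\rangle\chi'(t)(\hat p-t\hat w)\big].\tag{4}$$
Here $|\langle u,\hat w\rangle|\le\|u\|\sqrt{1-t^2}$ and $\|\hat p-t\hat w\|=\sqrt{1-t^2}$. Moreover, $\ell|t|^{\ell-1}(1-t^2)\le2$ for every $\ell$. Hence $\|\nabla\Phi_r\|\le3P\|u\|\le4P$. ∎

For any odd function $f$ we have $\mathbb E[f(x)\sigma'(\langle w,x\rangle)x]=\frac12\mathbb E[f(x)x]$. Suppose that all rows of $W$ have norm at most $2d$. For a row $w$, written as $w=\theta\mathbf 1+z$, we obtain
$$-\widetilde\nabla_w\mathcal L=\beta\,(\mathbf 1-z+F),\qquad F=\nabla\Phi(w)+\delta,\qquad\|\delta\|\le4/d.\tag{5}$$
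The error $\delta$ has three parts:

- the function $g$ contributes at most $\frac d2\sqrt k\,e^{-k/2}\le1/d$;
- the network output contributes at most $d\|f_W\|\le2d^2am\le2/d$;
- the gradient estimate contributes at most $1/d$.

For the minibatch claim in Remark 2, use $ZH_\ell=\sqrt{\ell+1}H_{\ell+1}+\sqrt\ell H_{\ell-1}$. It gives $\|Z\varphi(Z)\|\le C\sum_\ell\pi_\ell\ell^2=O((q+Q)^2)$. So $\mathbb E[(y-f_W(x))^2\|x\|^2]$ is polynomial in $d$. Chebyshev's inequality and a union bound over rows and iterations prove the claim.

### A.2. Local Force Property

Set $u_{k+1}=0$. In the next lemma, conditions on empty sets of coordinates are void.

**Lemma 2.** Let $0\le r\le k$. Suppose that $\|z_{S_r^c}\|\le402\theta k^2$. If $r\ge1$, suppose also that $z_{j_r}\in[-\theta,3]$ and that $z_j\in[\frac12,3]$ for $j\in S_{r-1}$. Let $F$ be as in (5).

(i) For every $j\in S_r$, there are $b_j\in[\frac12,\frac1\theta]$ and $|\delta_j'|\le\epsilon$ such that
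$$1-z_j+F_j=b_j(1-z_j)+\delta_j' .$$

(ii) If in addition $|z_j-1|\le3\epsilon$ on $S_r$, then for every $j\notin S_r$,
$$F_j=(1-O(1/k))\,P\,(u_{r+1})_j+O(\epsilon).$$

*Proof.* For $t>0$ we have $\chi(t)=\psi(M^2(1-t^2))$, where
$$\psi(v)=(1-v/M^2)^{q/2}(1+k^6v)^{-1/2}.$$
For $0\le v\le M^2/4$,
$$\psi(v)\le\frac{e^{-k^2v/2}}{\sqrt{1+k^6v}},\qquad0\le-\frac{\psi'(v)}{\psi(v)}\le k^2+\frac{k^6}{2(1+k^6v)},\qquad|\psi''(v)|=O(k^{12}).\tag{6}$$

*Step 1: replacing angles by distances.* Fix $s$ and write $p=p_{s-1}$. Let $y_s=z_{S_r}-\mathbf 1_{S_{s-1}}$, where $z_{S_r}$ is extended by zeros. This vector is supported on $T$ and has bounded entries. We have
$$w-p=y_s+O(k^2/M),\qquad\langle y_s,\hat p\rangle=O(k/M),\qquad\|w\|=M+O(\sqrt k),$$
where vector errors are in Euclidean norm. In particular $\langle w,p\rangle>0$, and the component of $w$ orthogonal to $p$ is $w_\perp=y_s+O(k^2/M)$.

The argument of $\psi$ is $v(w)=M^2\|w_\perp\|^2/\|w\|^2$. It satisfies
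$$v(w)=\|y_s\|^2+O(k^{5/2}/M),\qquad\nabla v(w)=\frac{2M^2w_\perp-2v(w)w}{\|w\|^2}=2y_s+O(k^2/M).$$
Also $\langle u_s,w\rangle=\langle u_s,y_s\rangle+O(k^2/M)$. By (6),
$$\nabla\Phi_s(w)=P\big[\psi(\|y_s\|^2)u_s+2\langle u_s,y_s\rangle\psi'(\|y_s\|^2)y_s\big]+O(k^{16}/M).\tag{7}$$
Summed over $s$, these errors are $o(\epsilon)$, as is $\delta$.

*Step 2: only two terms matter.* If $\|y_s\|\ge1/2$, then by (6) the main term of (7) is at most $k^{O(1)}e^{-k^2/8}$, which is negligible. This applies to $s\le r-1$, by looking at coordinate $j_{r-1}$. It applies to $s\ge r+2$, by looking at coordinate $j_{r+1}$.

For $s=r+1$ we have $\langle u_s,y_s\rangle=0$. The main term is then $P\psi(\|y_{r+1}\|^2)u_{r+1}$, which vanishes on $S_r$.

Under the hypothesis of (ii), the term $s=r$ is negligible as well. Moreover, $\|y_{r+1}\|^2\le9k^{-7}$, so $\psi(\|y_{r+1}\|^2)=1-O(1/k)$. This proves (ii).

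*Step 3: the term $s=r$.* Put $v=\|y_r\|^2$, so that $v\ge z_{j_r}^2$. On a coordinate $j\in S_{r-1}$, the main term equals $B(1-z_j)$, where $B=2Pz_{j_r}|\psi'(v)|$. Since $-O(\theta k^7)\le B\le O(k^7)$, statement (i) holds with $b_j=1+B$.

On the coordinate $j=j_r$, the main term equals $P(\psi(v)-2z_j^2|\psi'(v)|)$. It is at most $P$. By (6), it is at least
$$-2Pk^2v\,\psi(v)\ge-2Pk^{-1}\sqrt v\,e^{-k^2v/2}\ge-200/k .$$
If $z_j\le1/2$, statement (i) therefore holds with $\delta_j'=0$ and $\frac12\le b_j\le O(k)$. If $z_j>1/2$, the term is negligible and we take $b_j=1$. ∎

### A.3. Contraction Property

Put $\eta=\kappa\alpha/\nu\le1/2$, $\Lambda=\kappa\lambda$ and $U=\kappa V$. We call $\eta n$ the *time*. By (5), one row of (1) evolves as
$$w^+=w+\eta\big[\theta(\mathbf 1-z+F)-(w-\Gamma)\big],\qquad U^+=U+\eta(w-\Gamma),\tag{8}$$
where $\Gamma$ is the soft threshold of $U$ at level $\Lambda$.

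**Unselected weights.** If no coordinate in a set $A$ has been selected before step $n$, then up to that step
$$z_A^+=(1-\eta(1+\theta))z_A+\eta\theta F_A.\tag{9}$$
Lemma 1 gives $\|F\|\le401k^2$, so
$$\|z_A(n)\|\le(1-\eta)^n(d+M)+401\theta k^2.\tag{10}$$

**Selected weights.** Let $t_0$ be $5M\log(3/\epsilon)$, rounded up to a multiple of $\eta$. From time $t_0$ on, the right side of (10) is at most $402\theta k^2$.

**Lemma 3.** Suppose that $w_j,\Gamma_j\in(0,1]$ at some step. For as long as the identity of Lemma 2(i) holds for $j$, the subsequent iterates satisfy $\Gamma_j>0$ and $z_j\in[-\theta,3]$. Once time $t_0$ has elapsed, both $w_j$ and $\Gamma_j$ are within $3\epsilon$ of $1+\theta$.

*Proof.* Put $\xi=1+\theta-w_j=1-z_j$ and $\zeta=1+\theta-\Gamma_j$. If $\Gamma_j>0$ and $w_j\ge0$, then $\Gamma_j^+=(1-\eta)\Gamma_j+\eta w_j>0$, and
$$\xi^+=(1-\eta-\eta\theta b_j)\xi+\eta\zeta-\eta\theta\delta_j',\qquad\zeta^+=(1-\eta)\zeta+\eta\xi .$$
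The coefficients of $\xi$ and $\zeta$ are nonnegative. So $X=(|\xi|-2\epsilon)_+$ and $Y=(|\zeta|-2\epsilon)_+$ satisfy
$$X^+\le(1-\eta-\eta\theta/2)X+\eta Y,\qquad Y^+\le(1-\eta)Y+\eta X .$$
Thus $\max(X,Y)$ does not increase. This preserves $|\xi|\le1+\theta$, and hence $w_j\ge0$, which closes the induction.

The quantity $X+(1+\theta/4)Y$ starts below $3$. At every step it is multiplied by at most $1-\eta\theta/5$. After time $t_0$ it is at most $\epsilon$. ∎

### A.4. Order of Selection

We analyze (8) for an arbitrary error sequence with $\|\delta\|\le4/d$. The analysis will give $\|w\|\le2d$ throughout. Induction on $n$ then justifies (5) for all rows at once.

*Epoch $0$* starts at step $0$, and *epoch $r$* starts when $j_r$ is selected. An epoch ends as soon as a further coordinate is selected. Call its first $2t_0$ units of time *transient*, and the rest *steady*. We prove the following claim by induction on $r<k$:

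> Epoch $r$ ends with the selection of $j_{r+1}$ alone. This happens in its steady part, which lasts at most $D=1.2\Lambda/(\theta P)$. At that step, $w_{j_{r+1}},\Gamma_{j_{r+1}}\in(0,1]$.

Assume the claim for all earlier epochs. If $r\ge1$, then (10), Lemma 2(i) and Lemma 3 show, step by step, that the hypotheses of Lemma 2 persist during epoch $r$. In particular, no selected coordinate is lost.

For every $r$, Lemma 2(ii) applies from time $t_0$ into the epoch. By (9), after a further time $t_0$ the unselected weights satisfy
$$0.9\,\theta P\le w_{j_{r+1}}\le1.1\,\theta P,\qquad|w_{j'_{r+1}}|,\,|w_{j''_{r+1}}|\le0.55\,\theta P,\qquad|w_j|\le2\theta\ \text{ otherwise}.\tag{11}$$

For an unselected coordinate, $U_j$ is the sum of $\eta w_j$ over past steps. We split this sum into three parts.

- By (10), all transient parts together contribute at most $d+M+O(kt_0\theta k^2)\le2d\le0.02\Lambda$ in absolute value.
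- The steady parts in which $j$ is outside the triple being pushed contribute at most $2\theta kD\le0.03\Lambda$.
- There is at most one other steady part, namely the one in which the triple containing $j$ is pushed.

When the steady part of epoch $r$ begins, we therefore have $|U_{j_{r+1}}|\le0.05\Lambda$. By (11), this coordinate exceeds $\Lambda$ within time $1.05\Lambda/(0.9\theta P)+\eta\le D$. Until then, every other unselected coordinate satisfies
$$|U_j|\le0.05\Lambda+0.55\,\theta PD=0.71\Lambda .$$
The same bounds exclude any selection during the transient part. At the selection step, (11) gives $0<w_{j_{r+1}}\le1$ and $0<\Gamma_{j_{r+1}}\le1.1\eta\theta P\le1$. This proves the claim.

The steady part of epoch $k$ begins by time
$$2(k+1)t_0+kD\le\Lambda/(50\theta).$$
From then on, all unselected weights satisfy $|w_j|\le2\theta$, because $u_{k+1}=0$. Up to time $\Lambda/(10\theta)$ we get $|U_j|\le0.91\Lambda$, so nothing else is selected.

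Since $\eta n\theta/\Lambda=\alpha n\beta/\lambda$, these two times are the endpoints in the theorem. Lemma 3 gives $|\Gamma_j-1|\le\theta+3\epsilon\le4\epsilon$ on $T$. Finally, (10) and Lemma 3 give $\|w\|\le2d$, so $\|f_W\|\le2amd\le2d^{-2}$. ∎

### A.5. Proof of Corollary 1

A nonzero vector $w$ supported on $T$ satisfies $|\langle\hat p_r,\hat w\rangle|\le2\sqrt k/M\le1/2$. By (4), $\|\nabla\Phi(w)\|=O(k^2q2^{-q})$. By (5), the gradient step therefore sends every rewound row to
$$w_i=(1+\theta)\mathbf 1_T+O(1/d),$$
so that $\|w_i-\mathbf 1_T\|=O(\theta\sqrt k)$.

Let $L$ be the least multiple of $\pi$ with $L\ge4\sqrt{k/\varepsilon}$. Take equally spaced knots $-L=t_1<\dots<t_m=L$ and biases $-t_i$. The spacing is at most $\sqrt\varepsilon/4$. The piecewise linear interpolant of the sine at these knots, extended by zero, has the form $\sum_ia_i^\circ\sigma(t-t_i)$. The total variation of its slope is $\sum_i|a_i^\circ|\le2+2L$.

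The interpolation error is at most $\sqrt\varepsilon/4$ on $[-L,L]$ and at most $1$ elsewhere. By Chebyshev's inequality, $|\langle\mathbf 1_T,x\rangle|>L$ with probability at most $\varepsilon/16$. Replacing $\mathbf 1_T$ by $w_i$, and $g$ by $f^*$, costs $O(L\theta\sqrt k)+3/\sqrt d=o(1)$ in norm. So the output weights $a^\circ$ have risk at most $\varepsilon/4$.

The risk is a convex quadratic in the output weights, with Hessian norm $O_\varepsilon(mk)$. Their initial squared distance from $a^\circ$ is $O_\varepsilon(k)$. The standard rate for gradient descent on a smooth convex function gives the result. ∎

## B. Proof of Theorem 2

We compare the pipeline with a surrogate run whose answers depend only on the first $k/2$ triples.

### B.1. Near-Orthogonality Property

**Lemma 4.** Let $h$ be a bounded random element of real or complex $L^2$, and let $h'$ be an independent copy. If $\mathbb E_{h'}|\langle h,h'\rangle|\le\rho$ almost surely, then $\mathbb E\|\langle h,\phi\rangle\|^2\le\rho$ for every fixed query $\phi$.

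*Proof.* This is Schur's test. For scalar $\phi$, put $b_h=\langle\phi,h\rangle$ and $S=\mathbb E|b_h|^2$. Then $S\le\|\phi\|\,\|\mathbb E\,b_hh\|$, and
$$\|\mathbb E\,b_hh\|^2\le\mathbb E\,\tfrac12(|b_h|^2+|b_{h'}|^2)\,|\langle h,h'\rangle|\le\rho S .$$
So $S\le\rho\|\phi\|^2$. Now sum over the components of $\phi$. ∎

**Lemma 5.** In any dimension, let $h=\varphi(\langle\hat p,x\rangle)\langle u,x\rangle$ and $h'=\varphi(\langle\hat p',x\rangle)\langle u',x\rangle$, where $u\perp p$, $u'\perp p'$ and $\|u\|=\|u'\|$. With $t=\langle\hat p,\hat p'\rangle$,
$$|\langle h,h'\rangle|\le7\|h\|^2e^{-q(1-t^2)/4}.$$

*Proof.* The function $H_\ell(\langle\hat p,x\rangle)\langle u,x\rangle$ lies in the Hermite space of degree $\ell+1$, so different values of $\ell$ do not interact. By Wick's formula, its inner product with the corresponding primed function is
$$\langle u,u'\rangle t^\ell+\ell\,\langle u,\hat p'\rangle\langle u',\hat p\rangle\,t^{\ell-1}.$$
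In absolute value, this is at most
$$\|u\|^2|t|^{\ell-1}\big(1+\ell(1-t^2)\big)\le7\|u\|^2e^{-\ell(1-t^2)/4}.$$
Multiply by $\pi_\ell^2/c_\ell^2$ and sum over $\ell\ge q$. ∎

**Lemma 6.** There is an absolute constant $c>0$ such that the following hold for every $r$.

(i) Every sparse query satisfies $\|\langle h_r,\phi\rangle\|^2\le9e^{-ck^2}\|h_r\|^2$.

(ii) Let $K\supset E$ be a subspace with $\dim K\le2d/3$ and $\operatorname{dist}(p_{r-1},K)\ge1/24$. Run a dense phase with advice $E$ on a target that depends only on the projection of $x$ to $K$. Then each of its queries satisfies $\mathbb E\|\langle h_r,\phi_n\rangle\|^2\le9e^{-ck^2}\|h_r\|^2$.

*Proof.* Write $p=p_{r-1}$, and note that $\|p\|^2\le2M^2$.

(i) Suppose that a component of $\phi$ depends only on $x_A$, where $|A^c|\ge\sqrt d$. Let $x'$ agree with $x$ on $A$ and be an independent Gaussian elsewhere. Then
$$\|\mathbb E[h_r\mid x_A]\|^2=\mathbb E[h_r(x)h_r(x')].$$
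Apply Lemma 5 in the space of $(x_A,x_{A^c},x'_{A^c})$, where $t=\|\hat p_A\|^2$. We have
$$1-t^2\ge1-t\ge\frac{\theta^2\sqrt d}{2M^2}=\frac1{2M^2}.$$
So $\|\mathbb E[h_r\mid x_A]\|^2\le7e^{-k^2/8}\|h_r\|^2$. Apply Cauchy–Schwarz to each component and sum.

(ii) Let $O$ be uniform among the orthogonal maps that fix $K$ pointwise. Put $\mu=\operatorname{dist}(\hat p,K)^2\ge1/(1152M^2)$. Then $\langle\hat p,O\hat p\rangle=1-\mu+\mu\omega$, where $\omega$ is one coordinate of a uniform unit vector in $K^\perp$.

The spherical cap bound (Ball, 1997, Lemma 2.2) gives $\Pr(|\omega|>1/2)\le2e^{-\dim K^\perp/8}\le2e^{-d/24}$. Outside this event, $1-\langle\hat p,O\hat p\rangle^2\ge\mu/2$. By Lemma 5,
$$\mathbb E_O|\langle h_r,h_r\circ O\rangle|\le\big(7e^{-q\mu/8}+2e^{-d/24}\big)\|h_r\|^2\le9e^{-ck^2}\|h_r\|^2 .$$
Average (3) over $O$ and apply Lemma 4 to $h_r\circ O$. ∎

### B.2. Bounded Progress Property

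For an advice space $E$, define
$$K_s(E)=E+\operatorname{span}(\mathbf 1,e_{j_1},\dots,e_{j_{s-1}},u_1,\dots,u_s).$$
Say that triple $s$ *blocks* $E$ if $\operatorname{dist}(e_{j_s},K_s(E))\ge1/12$.

**Lemma 7.** Fix $E$ with $\dim E\le d/2$, and fix the first $s-1$ triples. Then triple $s$ blocks $E$ with probability at least $1/10$.

*Proof.* Omit $u_s$ from the definition of $K_s(E)$, and let $\Pi$ be the projection onto the orthogonal complement of the resulting fixed space. Since $\operatorname{tr}\Pi\ge d/2-2k$, at least a fraction $1/3-o(1)$ of the diagonal entries of $\Pi$ are at least $1/4$. Each row of $\Pi$ has norm at most one, so it has at most $10^4$ entries exceeding $1/100$ in absolute value.

Hence, with probability at least $1/9-o(1)$, two things hold. The diagonal entries at $j_s$ and $j_s'$ are at least $1/4$, and all off-diagonal entries within the triple are at most $1/100$ in absolute value.

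On this event, put $v_1=\Pi e_{j_s}$ and $v_2=\frac12\Pi(e_{j_s'}+e_{j_s''})$. Then $\|v_1\|^2\ge1/4$, $\|v_2\|^2\ge1/20$ and $|\langle v_1,v_2\rangle|\le1/100$. Also $v_1-v_2=\Pi u_s$ has squared norm at most $3/2$. Therefore
$$\operatorname{dist}(e_{j_s},K_s(E))^2=\frac{\|v_1\|^2\|v_2\|^2-\langle v_1,v_2\rangle^2}{\|v_1-v_2\|^2}\ge\frac{1/80-10^{-4}}{3/2}\ge\frac1{144}.\qquad∎$$

### B.3. Comparison with a Surrogate Run

Define the truncated targets
$$f_s=\frac1d\Big(2(1+\theta)\langle\mathbf 1,x\rangle+P\sum_{r\le s}h_r\Big).$$
For every $E$, the function $f_s$ depends only on the projection of $x$ to $K_s(E)$.

**The surrogate run.** Answer all sparse queries using $f_0$, with the usual noise. Set $s_0=0$. When the pipeline chooses the advice $E_i$ for its $i$th dense phase, let $s_i$ be the least $s\in(s_{i-1},k/2]$ such that triple $s$ blocks $E_i$. If there is none, set $s_i=k/2$. Answer that phase using $f_{s_i}$.

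Given the pipeline's randomness and the noise, the surrogate transcript depends only on the first $k/2$ triples. Moreover, $E_i$ depends only on the first $s_{i-1}$ triples, and each $s_i$ is a stopping time for the sequence of triples.

**Failure events.** We say that phase $i$ *fails* in either of two cases.

The first case is that no blocking triple is found. Each triple is tested at most once, and by Lemma 7 it blocks with conditional probability at least $1/10$. So the probability that this happens in some phase is at most
$$\Pr\big(\mathrm{Bin}(k/2,1/10)<k/40\big)\le e^{-k/160}.$$

If a blocking triple is found, let $b$ be the normalized projection of $e_{j_{s_i}}$ onto $K_{s_i}(E_i)^\perp$, so that $b_{j_{s_i}}\ge1/12$. The second case is that $\sum_{r>s_i}|b_{j_r}|>1/24$. Given the first $s_i$ triples, this sum has mean at most $k\sqrt d/(d-3k)$. By Markov's inequality, the probability that this happens in some phase is at most $2k^2/\sqrt d$.

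If phase $i$ does not fail, then for every $r>s_i$,
$$\operatorname{dist}(p_{r-1},K_{s_i}(E_i))\ge\langle b,p_{r-1}\rangle\ge1/24.\tag{12}$$
Whether a phase fails is determined by the task and the history before that phase.

**The omitted terms.** Consider a surrogate query $\phi$, answered using $f_s$. Let $I$ be the indicator that no phase has failed up to and including the current one. Condition on the task and on the history before the current phase. Lemma 6, together with (12), Minkowski's inequality and $\frac Pd\sum_r\|h_r\|\le1$, gives
$$\mathbb E\Big[I\,\Big\|\Big\langle\frac Pd\sum_{r>s}h_r,\phi\Big\rangle\Big\|^2\Big]\le9e^{-ck^2}.$$

To handle $g$, condition instead on the first $k/2$ triples. Then $\phi$ is independent of the rest of $T$. The functions $e_T=\exp(\mathrm i\langle\mathbf 1_T,x\rangle)$ satisfy $\langle e_T,e_{T'}\rangle=e^{-|T'\setminus T|}$. For a conditionally independent copy $T'$ of $T$,
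$$\mathbb E_{T'}\,e^{-|T'\setminus T|}\le\Big(e^{-1}+\frac k{d-3k}\Big)^{k/2}\le2^{-k/2}.$$
Since $g=\operatorname{Im}e_T$, Lemma 4 yields
$$\mathbb E\|\langle g,\phi\rangle\|^2\le2^{-k/2}.\tag{13}$$
Combining the two estimates,
$$\mathbb E\big[I\,\|\langle f^*-f_s,\phi\rangle\|^2\big]\le3\cdot2^{-k/2}.\tag{14}$$

**Total variation.** Consider an intermediate run that uses surrogate answers until the first failure and true answers afterwards. There are at most $(2R+1)N\le kN$ queries. We compare joint laws of the task, the transcript and the output. By the chain rule and (14), the Kullback–Leibler divergence of the intermediate run from the true run is at most
$$\frac{3kN\,2^{-k/2}}{2\tau^2}\le\tfrac32\,k\,2^{-k/8}.$$
By Pinsker's inequality and the failure bounds, the true and surrogate runs are within total variation distance
$$\sqrt k\,2^{-k/16}+e^{-k/160}+2k^2/\sqrt d=o(d^{-1/3}).$$

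**The surrogate output.** Given the first $k/2$ triples, the set $\hat T$ is independent of $j_{k/2+1},\dots,j_k$. It contains one of them with probability at most $k\sqrt d/(d-3k)=o(d^{-1/3})$.

For the predictor, put $\phi=\hat f/\|\hat f\|$, with $\phi=0$ if $\hat f=0$. Then
$$\|\hat f-f^*\|^2\ge\|f^*\|^2-\langle f^*,\phi\rangle^2\ge\tfrac12-o(1)-\big(|\langle g,\phi\rangle|+3/\sqrt d\big)^2 .$$
The bound (13) applies to this $\phi$ as well. So the right side is below $0.49$ with probability $O(2^{-k/2})$. Adding these probabilities to the total variation bound proves the theorem. ∎

### B.4. Proof of Corollary 2

Run DessiLBI under Assumption 1(a)–(c), with equality in (b). Each iteration uses the single query
$$\phi(x)=(md)^{-1/2}\big(\sigma'(\langle w_i,x\rangle)x\big)_{i\le m}.$$
The resulting gradient error in each row is $a\sqrt{md}\,\tau Z$, with $Z\sim N(0,I_d)$. Since $\tau$ is smaller than every inverse power of $d$, Assumption 1(d) holds with high probability over $O(d^{5/4})$ iterations. Theorem 1 gives the first claim, and Theorem 2 gives the second.

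For the third, suppose that $S_{r-1}$ is known. Take the advice $E=\operatorname{span}(p_{r-1})$ and query the gradient of a single neuron at $w=p_{r-1}$. By Lemma 2(ii), the largest coordinate of the negative gradient outside $S_{r-1}$ is $j_r$. Repeating this for $r=1,\dots,k$ recovers $T$. ∎
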